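# The Limit-Cycle Problem for Multiplicative Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

MART, ordered-subsets EM (OSEM), and iterative proportional fitting process one block of data at a time by multiplicative updates. When the blocks conflict, these methods are observed to settle into a limit cycle, and it has been an open question whether they always do. We show that they do not. On a fixed system with twelve pixels and three balanced subsets, arbitrarily small noise can make OSEM oscillate forever, with an amplitude that does not shrink with the noise. MART also fails at arbitrarily small noise, and proportional fitting fails with three margins. We also determine how much conflict can be tolerated. An energy balance gives a unique, globally attracting cycle whenever the misfit of a positive image lies below a threshold proportional to a spectral gap. For every fixed number of blocks from three onward, this threshold is optimal up to a constant factor.

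## 1 Introduction

Many methods for nonnegative linear systems visit the data in blocks and correct the current estimate by multiplication. Examples include iterative proportional fitting for contingency tables (Deming and Stephan, 1940), the multiplicative algebraic reconstruction technique, or MART (Gordon et al., 1970), and OSEM (Hudson and Larkin, 1994), a standard method in emission tomography. Measured data are noisy, so usually no image fits all blocks. Each update then undoes part of the preceding ones.

The usual description of the outcome is a *limit cycle*: the images produced at the same position in successive sweeps converge. For additive corrections, this is a theorem of Tanabe (1971). For multiplicative corrections, it has been an empirical observation. Byrne (1997) uses the observed cycles to construct approximate solutions, and Byrne (2008) records their existence for MART as an open question. Existence has since been proved for proportional fitting with two margins (Gietl and Reffel, 2013; Aas, 2014). To our knowledge, the general question has remained open.

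Our starting point is the analysis of conflicting regression tasks by Xu and Ma (2026). They compare sequential exact fitting with the joint-training optimum, which need not fit any task. An energy balance shows that, under homogeneous curvature, the extra loss from sequential fitting equals the intrinsic loss of that optimum. They call this extra loss the *sequential price*. Their balance uses no contraction rate, which makes it suitable for updates that need not be contractive.

We first carry the balance over to relative entropy. Applied at a positive image with small misfit, it confines all orbits to a region containing a cycle. Applied again along that cycle, it proves convergence.

We then examine what the balance leaves free. At small noise, multiplicative fitting is approximately a projection recursion whose metric depends on the image. The balance places the corrections of this recursion on a fixed sphere, but their position on the sphere changes with the image. We use this dependence to drive poorly measured image components around an annulus.

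The paper makes three contributions.

- We answer the limit-cycle question negatively for MART and OSEM, starting from the uniform image and at arbitrarily small noise.
- We prove that a unique cycle attracts every positive image below a misfit threshold, and that the order of this threshold is optimal.
- We show that the theorem for two-way proportional fitting does not extend to three margins.

## 2 Setup

### 2.1 Data blocks and update rules

An image is a vector $x\in(0,\infty)^J$. The data consist of blocks $(A_b,y_b)$, $b=0,\dots,m-1$. Each $y_b$ is positive. Each $A_b$ is nonnegative, has no zero row, and has column sums at most one. Products, quotients, inequalities, and scalar functions of vectors act entrywise.

The *correction* from block $b$ is $d=\log(y_b/A_bx)$. We consider the updates

$$
\text{(M)}\quad x^+=x\exp(A_b^\top d),
\qquad\qquad
\text{(E)}\quad x^+=x\bigl(1+A_b^\top(e^d-1)\bigr).
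$$

Both preserve positivity. A sweep starts at $x_0=x$, obtains $x_{b+1}$ from $x_b$ using block $b$, and returns $Tx=x_m$. An orbit *approaches a limit cycle* if, for each $b$, the image after block $b$ converges as the number of sweeps grows. In particular, $T^nx$ must converge.

### 2.2 Misfit, sequential price, and coverage

Write $D(p,q)=\sum_j\bigl(p_j\log(p_j/q_j)-p_j+q_j\bigr)$. For a comparison image $z\ge0$, define

$$
R(z)=\sum_bD(A_bz,y_b),
\qquad
\Delta_z(x)=\sum_bD(A_bz,A_bx_b).
$$

We call $R(z)$ the *misfit*. Its minimum plays the role of the intrinsic loss. At a minimizer $z$, the quantity $\Delta_z(x)$ plays the role of the sequential price of the sweep from $x$.

For positive $p$, let $\|u\|_p^2=\sum_ju_j^2/p_j$. For positive $z$, define

$$
\gamma(z)=\min_{u\ne0}\frac{\frac1m\sum_b\|A_bu\|_{A_bz}^2}{\|u\|_z^2},
\qquad
\mu(z)=\min_{j,b,i}\{z_j,\ (A_bz)_i\}.
$$

The *coverage* $\gamma(z)$ lies in $[0,1]$. It is positive exactly when the matrices $A_b$ have no common nonzero kernel vector.

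### 2.3 Classical methods as instances

MART is (M) with one row per block, usually after dividing each equation by its largest coefficient. When all column sums equal one, (E) becomes $x^+=x\,A_b^\top(y_b/A_bx)$. This is OSEM with exactly balanced subsets. The general updates are the block-iterative methods of Byrne (1996, 1998).

If $A_b$ is the incidence matrix of a partition of the pixels, both updates rescale each class to its prescribed total. This is proportional fitting. In that case, processing the rows of a block one at a time gives the same result.

## 3 The Energy Balance and the Existence of a Cycle

We begin with a bound that holds whether or not a cycle exists.

**Proposition 3.1 (Energy Balance).** *For either update, every $x>0$ and $z\ge0$ satisfy*

$$
D(z,Tx)+\Delta_z(x)\le D(z,x)+R(z).
$$

*Equality holds if all matrix entries are $0$ or $1$. In all cases,*

$$
\frac1N\sum_{n=0}^{N-1}\Delta_z(T^nx)\le R(z)+\frac{D(z,x)}N .
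$$

The long-run sequential price is therefore at most the intrinsic loss. This controls the predicted data. Coverage turns it into control of the image.

**Theorem 3.2 (A Cycle below the Threshold).** *For each $m$ there is $c_m>0$ with the following property. Suppose that some positive $z$ satisfies $\gamma(z)>0$ and*

$$
R(z)\le c_m\,\gamma(z)\,\mu(z).
$$

*Then, for either update, $T$ has a unique positive fixed point $p$, and $T^nx\to p$ geometrically for every $x>0$. All orbits approach the same limit cycle.*

The constant does not depend on the number of pixels or on the number of rows in a block.

**Proof sketch.** If $x$ is far from $z$, coverage forces $\Delta_z(x)$ to exceed the misfit, so the balance moves the orbit toward $z$. Brouwer's theorem then supplies a cycle near $z$.

Next we compare an arbitrary orbit with this cycle, and the misfit term disappears. A new error arises because the weights in the relative entropy change during the sweep. Relative to the decrease in entropy, this error has order $\sqrt{R/(\gamma\mu)}$, so the hypothesis absorbs it. Appendix B contains the proofs of both results.

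## 4 Persistent Oscillation at Small Noise

We next show that cycles can fail to attract the orbit once the misfit exceeds a constant multiple of this threshold. In our examples the true image is the uniform image $\mathbf1$, and only two measurements contain errors.

**Theorem 4.1 (Failure at Arbitrarily Small Noise).** *There are constants $a,C,\varepsilon_0>0$ and vectors $r_0,r_1,r_2\in\{0,\pm1\}^6$ with the following property. For each $0<\varepsilon\le\varepsilon_0$, there are nonnegative $6\times12$ matrices $A_0,A_1,A_2$ with column sums one such that, for the data $y_b=e^{\varepsilon r_b}A_b\mathbf1$,*

$$
\limsup_{n\to\infty}(T^nx)_1-\liminf_{n\to\infty}(T^nx)_1\ge a
\tag{1}
$$

*for all $x$ in a neighborhood of $\mathbf1$. The matrices can be chosen in either of two ways.*

*(a) Conclusion (1) holds for both updates. It also holds when the eighteen rows are processed one at a time, with or without dividing each equation by its largest coefficient. For the three-block system at $z=\mathbf1$,*

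$$
\mu=1,\qquad \varepsilon^2/C\le\gamma\le C\varepsilon^2,\qquad R\le C\gamma\mu .
$$

*(b) Conclusion (1) holds for OSEM, and the matrices do not depend on $\varepsilon$.*

Part (a) answers the question for MART. It also shows that the factor $\gamma$ in Theorem 3.2 cannot be replaced by any $f(\gamma)$ with $f(\gamma)/\gamma\to\infty$ as $\gamma\to0$. The last block of the construction is a partition, so repeating it does not change $T$. The same sharpness therefore holds for every $m\ge3$.

Part (b) has $\gamma=0$. For OSEM on this fixed system, no positive bound on the noise guarantees a cycle.

**Proof sketch.** Arrange six pixels in a hexagon and measure them in pairs from three directions. Adding the alternating pattern $(s,-s,s,-s,s,-s)$ changes no measurement, but it changes the metric of the linearized updates. If one measurement has relative error $\varepsilon$, the three corrections in its block settle, to first order, at

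$$
\varepsilon\left[\frac13(1,1,1)+\frac{2}{3(3+s^2)}\,(2,\,-1-s,\,-1+s)\right].
$$

The corrections thus depend on a pattern that the measurements cannot see.

We take two hexagons and perturb the matrix slightly, so that the corrections feed back into both patterns. The patterns then follow a slow planar vector field, which we design to circulate in a trapping annulus. Appendix C gives the construction and the error estimates.

## 5 Proportional Fitting with Three Margins

The matrices in Theorem 4.1 have fractional entries, so the theorem does not cover proportional fitting. That case needs a separate construction.

**Theorem 5.1 (Failure with Three Margins).** *There is a $3\times3\times4$ table with six entries equal to one and all others zero, together with three positive one-way margins of equal total, for which iterative proportional fitting does not approach a limit cycle.*

Three is the smallest possible number of margins, by the two-margin theorem of Gietl and Reffel (2013). Zeros are also necessary, because on a positive table any positive one-way margins of equal total are consistent.

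Number the nonzero cells $1,\dots,6$. For a small $\eta>0$, use the following partitions and targets.

| Margin | Classes and targets |
|---|---|
| 0 | $\{1,2,6\}:1,\qquad \{3,4\}:\eta^2,\qquad \{5\}:\eta^3/5$ |
| 1 | $\{1,3\}:\eta,\qquad \{2,6\}:1,\qquad \{4,5\}:24$ |
| 2 | $\{2,3\}:\eta,\qquad \{5,6\}:5,\qquad \{1\}:\eta,\qquad \{4\}:\eta^3$ |

The three class labels of a cell give its position in the table. Normalizing a margin to total one multiplies the table after that step by a constant, which the next step removes. We may therefore work with these unnormalized targets.

**Proof sketch.** As $\eta\to0$, the value $F_n$ of cell 6 after sweep $n$ eventually obeys

$$
F_{n+2}=\frac{F_n^2+5}{5F_n^2+1}.
$$

This map sends $[2,\infty)$ strictly below $1/2$ and sends $(0,1/2]$ strictly above $2$. The resulting pattern of two high values followed by two low values persists for small positive $\eta$. Appendix D gives the exact sweep map and the proof.

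## 6 Discussion and Scope

The energy balance separates two properties of sequential fitting. Its average discrepancy in the predicted data is always controlled by the intrinsic loss. Convergence of the images is guaranteed only when that loss is also small relative to coverage. In Theorem 4.1, the predicted data stay within $O(\varepsilon)$ of the measurements while the image keeps moving by a fixed amount.

One revolution in those examples takes order $\varepsilon^{-2}$ sweeps. A run of moderate length would therefore look like a limit cycle. The examples are designed systems with unoptimized constants, and we make no claim about how often this behavior occurs on clinical data.

We do not determine the best dependence of $c_m$ on $m$, or settle the special case of two blocks with fractional entries. Theorem 3.2 also assumes positive coverage and a positive comparison image.

## 7 Related Work

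For additive methods on inconsistent linear systems, limit cycles were established by Tanabe (1971) and Eggermont et al. (1981). Gubin et al. (1967) treat projections onto convex sets when one set is bounded. These arguments use nonexpansiveness in a single norm. The examples above show that their conclusion does not survive the change to multiplicative updates.

With consistent data, convergence of multiplicative methods is classical (Darroch and Ratcliff, 1972; Csiszár, 1975; Hudson and Larkin, 1994; Byrne, 1996, 1998). With inconsistent data, it is known for a single block (Vardi et al., 1985; Byrne, 1993). The closest earlier cycle theorem concerns two-way proportional fitting, where the even and odd subsequences always converge (Gietl and Reffel, 2013; Aas, 2014). Vomlel (2004) discusses cycling under inconsistent marginal constraints and studies alternative procedures.

Other work restores convergence by changing the algorithm, for example through vanishing relaxation (Browne and De Pierro, 1996; Ahn and Fessler, 2003). Our results concern the original updates.

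Xu and Ma (2026) study orthogonal projections in i.i.d. order, where contraction gives a stationary law and the balance evaluates its loss. Here the order is cyclic and the metric varies. We use the balance to decide when contraction holds.

## Appendix A. Contributions and Established Tools

The comparison of sequential price with intrinsic loss through an energy balance comes from Xu and Ma (2026). The one-step entropy calculation behind Proposition 3.1 is standard in convergence proofs for multiplicative methods (Csiszár, 1975; Byrne, 1996, 1998). Telescoping against an imperfect comparator is also familiar from online learning (Kivinen and Warmuth, 1997).

The alternating hexagon is a standard switching component in discrete tomography. Lemma C.2 is an explicit Lyapunov calculation for a Hopf bifurcation, and Appendix C.3 uses the usual separation of slow and fast variables (see Guckenheimer and Holmes, 1983). The example in Section 5 follows the principle of a ring oscillator. The new results are Theorems 3.2, 4.1, and 5.1.

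## Appendix B. The Energy Balance and the Existence of a Cycle

### B.1 Proof of Proposition 3.1

Fix a block, omit its index, and let $g=x^+/x$. In column $j$, apply Jensen's inequality with weights $A_{ij}$ on the values $d_i$ and the remaining weight on $0$. For either update this gives

$$
\exp(A^\top d)\le g\le1+A^\top(e^d-1),
$$

with equality when the entries of $A$ are $0$ or $1$. Hence

$$
\begin{aligned}
D(z,x^+)-D(z,x)
&=\langle x,g-1\rangle-\langle z,\log g\rangle\\
&\le\langle Ax,e^d-1\rangle-\langle Az,d\rangle\\
&=D(Az,y)-D(Az,Ax).
\end{aligned}
\tag{2}
$$

Sum over the blocks, and then over the sweeps. ∎

### B.2 Elementary estimates

For the rest of this appendix, write $\gamma=\gamma(z)$ and $\mu=\mu(z)$. Assume $R(z)\le\rho:=c\gamma\mu$, where $c\le1/12$ will be chosen small, and put $\delta=\sqrt{c\gamma}$. Constants in $\lesssim$ and $\asymp$ depend only on $m$, and not on $c$.

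Let $\phi(t)=t-1-\log t$, so that $D(p,q)=\langle p,\phi(q/p)\rangle$. On any fixed compact subinterval of $(0,\infty)$,

$$
\phi(t)\asymp(t-1)^2\asymp\log^2t,\qquad |\phi'(t)|\lesssim|t-1|.
$$

Since $\phi(1/2)$ and $\phi(2)$ exceed $1/6$,

$$
D(p,q)\le\tfrac16\min_jp_j\quad\Longrightarrow\quad \tfrac12\le q/p\le2.
\tag{3}
$$

If a correction satisfies $|d|\le\log4$, its multiplier $g$ lies in $[1/4,4]$, and

$$
|g-1|\lesssim A_b^\top|d|,
\qquad
\langle z,(A_b^\top|d|)^2\rangle\le\langle A_bz,d^2\rangle.
\tag{4}
$$

The second inequality follows from Cauchy–Schwarz and the bound on column sums.

Similarly, $(A_bu)^2\le(A_bz)\,A_b(u^2/z)$ gives $\|A_bu\|_{A_bz}\le\|u\|_z$. Thus $\gamma\le1$. The triangle inequality now shows that any vectors $u_0,\dots,u_{m-1}$ satisfy

$$
\gamma\|u_0\|_z^2\lesssim\sum_b\Bigl(\|A_bu_b\|_{A_bz}^2+\|u_b-u_0\|_z^2\Bigr).
\tag{5}
$$

### B.3 Confinement and existence

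Consider a sweep with $\Delta_z(x)\le2\rho$. By (3), both $A_bx_b/A_bz$ and $y_b/A_bz$ lie in $[1/2,2]$. The corrections therefore satisfy $|d_b|\le\log4$ and $\langle A_bz,d_b^2\rangle\lesssim\rho$. Using $A_bz\ge\mu$ and (4), we obtain

$$
|d_b|\lesssim\delta,\qquad
|x_b/x_0-1|\lesssim\delta,\qquad
\langle z,(x_b/x_0-1)^2\rangle\lesssim\rho.
\tag{6}
$$

Apply (5) to $u_b=x_b-z$. Since $u_b-u_0=(z+u_0)(x_b/x_0-1)$,

$$
\gamma\|u_0\|_z^2\lesssim\rho+c\gamma\|u_0\|_z^2.
$$

For small $c$, this yields $\|x-z\|_z^2\lesssim c\mu$, and hence $|x/z-1|\lesssim\sqrt c$. There is therefore a constant $C_1$, depending only on $m$, such that

$$
\Delta_z(x)\le2\rho\quad\Longrightarrow\quad D(z,x)\le C_1c\mu.
$$

By Proposition 3.1, a sweep lowers $D(z,\cdot)$ by at least $\rho$ whenever its value exceeds $C_1c\mu$. No sweep raises it by more than $\rho\le c\mu$. Every orbit thus enters the set

$$
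\mathcal B=\{x>0:D(z,x)\le(C_1+1)c\mu\},
$$

and $T\mathcal B\subseteq\mathcal B$. This set is nonempty, compact, and convex, so Brouwer's theorem gives a fixed point $p\in\mathcal B$.

At this fixed point the balance gives $\Delta_z(p)\le\rho$. Hence (6) applies to the sweep $p_0,\dots,p_m$, where $p_m=p_0=p$.

Finally, require $(C_1+2)c\le1/6$. By (2) and (3), every image in a sweep starting in $\mathcal B$ then lies between $z/2$ and $2z$.

### B.4 Convergence to the cycle

Fix $x\in\mathcal B$ and define

$$
q_b=\frac{x_b}{p_b},\qquad f_b=\log\frac{A_bp_b}{A_bx_b},\qquad w_b=A_b^\top|f_b|,
$$

$$
Q^2=\langle z,(q_0-1)^2\rangle,\qquad E^2=\sum_b\langle A_bz,f_b^2\rangle.
$$

Then $q_b\in[1/4,4]$, $|f_b|\le\log4$, and $\langle z,w_b^2\rangle\le E^2$. Moreover,

$$
D(p,x)\asymp Q^2,\qquad \sum_bD(A_bp_b,A_bx_b)\asymp E^2.
$$

Let $\hat g_b$ be the multiplier that the update would apply to $x_b$ if its data were $A_bp_b$. For (M), we have $q_{b+1}=q_b\hat g_b$ exactly. For (E), writing $d_b$ for the correction at $p_b$,

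$$
\frac{q_{b+1}}{q_b}=1+\frac{A_b^\top\bigl(e^{d_b}(e^{f_b}-1)\bigr)}{1+A_b^\top(e^{d_b}-1)},
\qquad
\hat g_b=1+A_b^\top(e^{f_b}-1).
$$

In both cases, (4) and (6) give

$$
|q_b\hat g_b-q_b|\lesssim w_b,\qquad |q_{b+1}-q_b\hat g_b|\lesssim\delta w_b.
\tag{7}
$$

In particular, $\langle z,(q_b-q_0)^2\rangle\lesssim E^2$.

Apply (5) to $u_b=x_b-p_b$. We have $\|u_0\|_z\asymp Q$ and $\|A_bu_b\|_{A_bz}\lesssim E$. The identity

$$
u_b-u_0=p_b(q_b-q_0)+(p_b-p_0)(q_0-1)
$$

gives $\|u_b-u_0\|_z\lesssim E+\delta Q$. Thus $\gamma Q^2\lesssim E^2+c\gamma Q^2$, and for small $c$,

$$
\sqrt\gamma\,Q\lesssim E.
\tag{8}
$$

We now use the balance a second time. Inequality (2), with comparator $p_b$ and data $A_bp_b$, reads

$$
\langle p_b,\phi(q_b\hat g_b)-\phi(q_b)\rangle\le-D(A_bp_b,A_bx_b).
$$

On the left, replace $p_b$ by $p$ and $q_b\hat g_b$ by $q_{b+1}$. By (6), (7), and the bound on $\phi'$, the error is at most a constant times

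$$
\delta\,\langle z,\ w_b(|q_b-1|+w_b)\rangle
\lesssim\delta E(Q+E)\lesssim\sqrt c\,E^2,
$$

where the last step uses (8).

The modified left sides sum to $D(p,Tx)-D(p,x)$, because $p_m=p$. For small $c$, we conclude that

$$
D(p,x)-D(p,Tx)\gtrsim E^2\gtrsim\gamma\,D(p,x).
$$

Every orbit therefore converges geometrically to $p$ after entering $\mathcal B$. This also proves uniqueness. The intermediate images converge by continuity, which completes the proof of Theorem 3.2. ∎

## Appendix C. Persistent Oscillation at Small Noise

We first compute the cycle of the linearized updates. We then construct a planar vector field from its corrections and show that the full iteration follows this field. In this appendix, $|\cdot|$ denotes the Euclidean norm.

### C.1 The linearized cycle

Index the pixels by $(h,k,\pm)$, with $h\in\{1,2\}$ and $k\in\mathbb Z_3$. The first pixel is $(1,0,+)$. Each block $b\in\{0,1,2\}$ has six rays $(h,l)$, and pixel $(h,k,\pm)$ lies on ray $(h,k\pm b)$. Let $B_b$ be the $6\times12$ incidence matrix.

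Let $Z$ be the $12\times2$ matrix whose column $h$ equals $\pm1$ at $(h,k,\pm)$ and vanishes on the other hexagon. Then $Z^\top Z=6I$ and $B_bZ=0$. The rays of blocks 1 and 2 join the pixels of each hexagon into a single alternating cycle, so

$$
\ker B_1\cap\ker B_2=\operatorname{range}Z.
\tag{9}
$$

Put $V=\ker Z^\top$. Every positive image has unique coordinates $(\theta,v)\in\mathbb R^2\times V$ given by

$$
x=\bar x(\theta)\,e^v,\qquad
\bar x(\theta)=\mathbf1+Z\tanh\theta,\qquad
\theta=\tfrac16Z^\top\log x.
$$

Note that $B_b\bar x(\theta)=2\cdot\mathbf1$ for all $\theta$.

Let $r_0$ equal $1$ on ray $(1,0)$, $-1$ on ray $(2,0)$, and zero elsewhere. Let $r_1=r_2=0$. With $E_b=\frac12B_b\operatorname{diag}\bar x(\theta)$, consider the recursion on $V$

$$
d_b=r_b-E_bv_b,\qquad v_{b+1}=v_b+B_b^\top d_b.
\tag{10}
$$

Since $E_bB_b^\top=I$, each step fits its block exactly: $E_bv_{b+1}=r_b$. The step is an orthogonal projection in the inner product weighted by $\bar x(\theta)$. At a cycle, the energy balance therefore gives $\sum_b|d_b-r_b|^2=\sum_b|r_b|^2$, which is the sphere mentioned in the introduction.

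At $\theta=0$, the linear part of the sweep is the product of the Euclidean projections onto the spaces $\ker B_b$. A vector whose norm is preserved by this product lies in all three kernels. By (9), the product has norm less than one on $V$.

By continuity, there are $\theta_*>0$ and $\alpha<1$ such that the sweep is an $\alpha$-contraction on $V$ for $|\theta|\le\theta_*$. Denote its fixed point by $v^*(\theta)$ and the first correction at that point by $d^*(\theta)$. Both depend smoothly on $\theta$.

**Lemma C.1 (Corrections at the Cycle).** *With $s_h=\tanh\theta_h$,*

$$
d^*(h,\cdot)=(-1)^{h-1}\left[\frac13(1,1,1)+\frac{2}{3(3+s_h^2)}\,(2,\,-1-s_h,\,-1+s_h)\right].
$$

*Proof.* The hexagons decouple and their data differ only in sign. We treat the first and omit $h$.

At the cycle, $\sum_bB_b^\top d_b=0$. The nine rays span a space of dimension five, so this equation has a four-dimensional solution space. With $\omega=e^{2\pi\mathrm i/3}$, that space contains, and hence equals, the family

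$$
d_b(l)=c_b+\operatorname{Re}(t\omega^l),\qquad c_0+c_1+c_2=0,\quad t\in\mathbb C.
$$

For $v\in V$, the vectors $v$ and $E_bv$ have the same mean. Thus $v_0=v_3$ has mean zero and $v_1$ has mean $1/3$. It follows that $c_0=1/3$.

For a function $f$ on $\mathbb Z_3$, write $\hat f=\frac23\sum_lf(l)\omega^{-l}$. Let $a_\pm$ be this transform of $v_0(\cdot,\pm)$. The equations $E_bv_{b+1}=r_b$ give

$$
\hat r_b=\sum_\pm\frac{1\pm s}2\,\omega^{\mp b}\Bigl(a_\pm+t\sum_{j=0}^b\omega^{\pm j}\Bigr).
$$

Summing over $b$ eliminates $a_\pm$ and leaves

$$
\frac23=t\sum_\pm\frac{1\pm s}2\,(2+\omega^{\mp1})=\frac t2\,(3-\mathrm i\sqrt3\,s).
$$

Hence $t=4(3+\mathrm i\sqrt3\,s)/\bigl(9(3+s^2)\bigr)$, and the formula follows. ∎

### C.2 A trapping annulus

Define the scalar functions

$$
p(t)=\frac{3\tanh t}{3+\tanh^2t}=t+O(t^3),\qquad
q(t)=\frac{3\tanh^2t}{3+\tanh^2t}=t^2+O(t^4).
$$

For $\tau>0$, set

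$$
\begin{aligned}
F_1(\theta)&=\tau^2p(\theta_1)+q(\theta_1)-p(\theta_2)+p(3\tau/2),\\
F_2(\theta)&=p(\theta_1)+q(\theta_1).
\end{aligned}
$$

Let $G_h(\theta)=\nu(\theta_h)F_h(\theta)$, where $\nu(t)=1$ for part (a) and $\nu(t)=3/(3+\tanh^2t)$ for part (b).

**Lemma C.2 (Persistent Circulation).** *For every sufficiently small $\tau$, there are $\delta>0$ and a compact set $\mathcal K\subset\{|\theta|<\theta_*\}$ with $0$ in its interior such that the following holds. If $0<\lambda\le\delta$, $\theta\in\mathcal K$, and*

$$
|\theta'-\theta-\lambda G(\theta)|\le\delta\lambda,
$$

*then $\theta'\in\mathcal K$. Along any infinite sequence of such steps with a fixed $\lambda$, the first coordinate is infinitely often above $\tau/2$ and infinitely often below $-\tau/2$.*

*Proof.* Put $X=\theta_1$, $Y=\theta_2-3\tau/2$, and $\varrho^2=X^2+Y^2$. Uniformly on the disc $\varrho\le3\tau$,

$$
G=(-Y+X^2,\ X+X^2)+O(\tau^3).
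\tag{11}
$$

Let $H=H_2+H_3+H_4$, where

$$
\begin{aligned}
H_2&=\int_0^{\theta_1}\frac{p(t)+q(t)}{\nu(t)}\,dt+\int_{3\tau/2}^{\theta_2}\frac{p(t)-p(3\tau/2)}{\nu(t)}\,dt,\\
H_3&=-X^2Y-\tfrac23Y^3,\\
H_4&=-\tfrac12\tau^2XY-\tfrac12X^4-\tfrac14(X^3Y-XY^3).
\end{aligned}
$$

The product $\nabla H_2\cdot G$ equals $(p+q)(\tau^2p+q)$ evaluated at $\theta_1$. Together with (11), this gives

$$
\begin{aligned}
\nabla H_2\cdot G&=\tau^2X^2+X^3+X^4+O(\tau^5),\\
\nabla H_3\cdot G&=-X^3-X^4-2X^3Y-2X^2Y^2+O(\tau^5),\\
\nabla H_4\cdot G&=\tfrac12\tau^2(Y^2-X^2)+2X^3Y+2X^2Y^2-\tfrac14\varrho^4+O(\tau^5).
\end{aligned}
$$

Consequently,

$$
H=\tfrac12\varrho^2+O(\tau^3),\qquad
\nabla H\cdot G=\tfrac12\tau^2\varrho^2-\tfrac14\varrho^4+O(\tau^5).
$$

Let $\mathcal K$ be the part of the disc where $\tau^2/2\le H\le2\tau^2$. For small $\tau$, this set lies in $\{0.9\tau\le\varrho\le2.1\tau\}$. It contains $\theta=0$ in its interior, since $H(0)=9\tau^2/8+O(\tau^3)$.

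On the lower level set, $\nabla H\cdot G=\tau^4/4+O(\tau^5)>0$. On the upper level set, $\nabla H\cdot G=-2\tau^4+O(\tau^5)<0$. Fix such a $\tau$. By compactness, these derivatives stay bounded away from zero on neighborhoods of the two level sets.

For small $\delta$, Taylor's formula shows that an allowed step raises $H$ near the lower level and lowers it near the upper level. From the rest of $\mathcal K$, a step is too short to reach either level. Thus $\mathcal K$ is invariant.

Finally, (11) shows that, for small $\tau$ and then small $\delta$, each step increases the polar angle of $(X,Y)$ by an amount between $\lambda/2$ and $2\lambda$. Since $\varrho\ge0.9\tau$, the last assertion follows. ∎

### C.3 Proof of Theorem 4.1

**The matrices.** Fix $\tau$, $\mathcal K$, and $\delta$ as in Lemma C.2. By Lemma C.1, the span of the entries of $d^*$ contains $1$, $p(\theta_h)$, and $q(\theta_h)$ for $h=1,2$. There is therefore a constant $6\times2$ matrix $L$ with

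$$
L^\top d^*(\theta)=F(\theta).
$$

The six entries of $d^*$ sum to zero, so we may subtract the column means of $L$ and assume $\mathbf1^\top L=0$. The matrix $L$ has rank two because $F_1$ and $F_2$ are linearly independent.

Let $0<\varepsilon\le\kappa\le1$, where $\kappa$ will be a small constant. Define a scalar $\sigma$ and a $12\times2$ matrix $W$ as follows.

- In part (a), take $\sigma=\kappa\varepsilon$ and $W=Z$.
- In part (b), take $\sigma=\kappa$. Column $h$ of $W$ equals $\pm\frac94(-1)^h\psi_k$ at $(h,k,\pm)$, where $\psi=(2,-1,-1)$, and vanishes on the other hexagon. Then $W^\top Z=0$.

With $\beta=6\max_{ij}|(LW^\top)_{ij}|$, set

$$
N=LW^\top+\beta\bigl(\tfrac16\mathbf1\mathbf1^\top-B_0\bigr),\qquad
A_0=B_0+\sigma N,\quad A_1=B_1,\quad A_2=B_2.
$$

All row and column sums of $N$ vanish, and $N$ is nonnegative wherever $B_0$ is zero. For small $\kappa$, each $A_b$ is therefore nonnegative, with column sums one and row sums two. The data are $y_b=2e^{\varepsilon r_b}$. In part (a) we have $NZ=6L$. In part (b) we have $NZ=0$, and hence $N\bar x(\theta)=0$.

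**One sweep.** Put $\xi=v/\varepsilon-v^*(\theta)$ and $K=1+\max_{\mathcal K}|v^*|$. Suppose that a sweep starts with $\theta\in\mathcal K$ and $|\xi|\le K$. The constants in the following estimates are independent of $\kappa$ and $\varepsilon$.

For a correction $d=O(\varepsilon)$, the multiplier $g$ of block 0 under (M) satisfies $\log g=A_0^\top d$. Under (E), use $N^\top e^d=N^\top d+O(\varepsilon^2)$ to obtain

$$
\begin{aligned}
\log g&=B_0^\top d+\log\bigl(1+\sigma e^{-B_0^\top d}\,N^\top e^d\bigr)\\
&=B_0^\top d+\sigma e^{-B_0^\top d}\,N^\top e^d+O(\sigma^2\varepsilon^2)\\
&=A_0^\top d+O(\sigma\varepsilon^2).
\end{aligned}
\tag{12}
$$

For blocks 1 and 2, both updates give $\log g=B_b^\top d$ and leave $\theta$ unchanged.

Write the images in the sweep as $\bar x(\theta)e^{u_b}$, with $\theta$ held at its initial value and $u_0=v$. For $u=O(\varepsilon)$,

$$
A_b(\bar xe^u)=2(\mathbf1+E_bu)+O(\kappa\varepsilon).
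$$

Here we use $\sigma=\kappa\varepsilon$ in part (a) and $N\bar x=0$ in part (b). Induction over the three blocks now gives $u_b,d_b=O(\varepsilon)$ and

$$
d_b=\varepsilon r_b-E_bu_b+O(\kappa\varepsilon),\qquad
u_{b+1}=u_b+B_b^\top d_b+O(\kappa\varepsilon).
\tag{13}
$$

In particular, $d_0=\varepsilon\bigl(d^*(\theta)+O(|\xi|+\kappa)\bigr)$.

We next compute the change in $\theta$, which is $\frac16Z^\top\log g$ for the multiplier of block 0. In part (a), the identity $A_0Z=6\sigma L$ gives

$$
\theta'-\theta=\sigma L^\top d_0+O(\sigma\varepsilon^2).
$$

In part (b), both $B_0Z$ and $NZ$ vanish, so the second line of (12) gives

$$
\theta'-\theta=-\frac\sigma6Z^\top\bigl[(B_0^\top d_0)(N^\top d_0)\bigr]+O(\kappa^2\varepsilon^2).
$$

The term containing $\beta$ takes the same value at $(h,k,+)$ and $(h,k,-)$, so it cancels. Coordinate $h$ of the leading term is therefore

$$
\frac{3\sigma}4(-1)^{h-1}\Bigl(\sum_k\psi_k\,d_0(h,k)\Bigr)(L^\top d_0)_h.
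$$

Lemma C.1 gives $\sum_k\psi_kd^*(h,k)=4(-1)^{h-1}/(3+s_h^2)$. In both parts, we conclude that

$$
\theta'=\theta+\kappa\varepsilon^2\bigl(G(\theta)+O(|\xi|+\kappa)\bigr).
\tag{14}
$$

The new transverse coordinate is $v'=u_3+O(|\theta'-\theta|)$. Compare (13) with the contraction (10), and use the smoothness of $v^*$. This gives

$$
|\xi'|\le\alpha|\xi|+C_2\kappa
\tag{15}
$$

for a constant $C_2$.

**All sweeps.** Set $\lambda=\kappa\varepsilon^2$. Choose $\kappa$ small enough that $C_2\kappa\le(1-\alpha)K$. As long as $\theta$ stays in $\mathcal K$, inequality (15) preserves the bound $|\xi|\le K$. After $n$ sweeps it gives

$$
|\xi|\le\alpha^nK+\frac{C_2\kappa}{1-\alpha}.
$$

Decrease $\kappa$ and choose $n_0$ so that the error in (14) is at most $\delta\lambda$ for all $n\ge n_0$. Neither choice depends on $\varepsilon$.

Start with $|v|<\varepsilon$ and with $\theta$ in a small closed disc about $0$ contained in the interior of $\mathcal K$. These starting images form a neighborhood of $\mathbf1$. The first $n_0$ sweeps move $\theta$ by $O(n_0\kappa\varepsilon^2)$, so it remains in $\mathcal K$ for small $\varepsilon$. From then on, Lemma C.2 applies to every sweep by induction.

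The first pixel equals $(1+\tanh\theta_1)e^{O(\varepsilon)}$. For small $\varepsilon$, conclusion (1) follows with $a=\tau/2$.

**Single-row updates in part (a).** The rays of $B_0$ are disjoint. Updating earlier rows of $A_0$ therefore changes the correction of a later row by only $O(\sigma\varepsilon)$. The largest coefficient in each row is $1+O(\sigma)$, so dividing by it changes the effective correction by another $O(\sigma\varepsilon)$.

Every coefficient $t$ in a row lies within $O(\sigma)$ of $0$ or $1$, so $\log(1+t(e^d-1))=td+O(\sigma\varepsilon^2)$. Thus the six rows together give $\log g=A_0^\top d_0+O(\sigma\varepsilon^2)$ for a vector $d_0$ satisfying (13). The other two blocks are unchanged. Estimates (14) and (15), and hence (1), follow as before.

**Misfit and coverage in part (a).** At $z=\mathbf1$ we have

$$
\mu=1,\qquad R=4(\cosh\varepsilon-1)\asymp\varepsilon^2,\qquad
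\gamma=\frac16\min_{|u|=1}\sum_b|A_bu|^2.
$$

Write $u=Z\zeta+w$ with $w\in V$. By (9), $|A_1u|+|A_2u|\gtrsim|w|$. Also, $A_0u=6\sigma L\zeta+O(|w|)$. Since $L$ has rank two,

$$
\sum_b|A_bu|\gtrsim|w|+\sigma|\zeta|\gtrsim\sigma|u|.
$$

Taking $w=0$ gives a matching upper bound for the minimum. Hence $\gamma\asymp\sigma^2\asymp\varepsilon^2$, because $\kappa$ is now fixed. ∎

## Appendix D. Proportional Fitting with Three Margins

*Proof of Theorem 5.1.* After any sweep, cell 1 equals $\eta$ and cell 4 equals $\eta^3$. The value of cell 5 is overwritten at the next step. The state is therefore determined by cells 2, 3, and 6, whose values we write as $\eta U$, $\eta^2C$, and $F$.

Put $S=F+\eta+\eta U$. After margins 0 and 1 of the next sweep, cells 2, 3, 5, and 6 equal $\eta u$, $\eta^2w$, $g$, and $f$, where

$$
u=\frac U{F+\eta U},\qquad
w=\frac{SC}{C+\eta+\eta SC},\qquad
g=\frac{24(C+\eta)}{C+\eta+5},\qquad
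f=\frac F{F+\eta U}.
$$

Margin 2 then gives the exact sweep map

$$
(U',C',F')=\Bigl(\frac u{u+\eta w},\ \frac w{u+\eta w},\ \frac{5f}{f+g}\Bigr).
\tag{16}
$$

As $\eta\to0$, this converges uniformly on compact subsets of $(0,\infty)^3$ to

$$
(U,C,F)\longmapsto\Bigl(1,\ \frac{F^2}U,\ \frac{C+5}{5C+1}\Bigr).
$$

Define the intervals

$$
\mathcal C_+=[\tfrac72,40],\quad \mathcal C_-=[\tfrac1{40},\tfrac27],\qquad
\mathcal F_+=[2,6],\quad \mathcal F_-=[\tfrac16,\tfrac12].
$$

For $U\in[0.95,1.05]$, the limiting map satisfies

$$
\begin{aligned}
F\in\mathcal F_+&\ \Rightarrow\ C'\in[3.8,\,38],&
F\in\mathcal F_-&\ \Rightarrow\ C'\in[1/38,\,1/3.8],\\
C\in\mathcal C_+&\ \Rightarrow\ F'\in[1/5,\,17/37],\qquad&
C\in\mathcal C_-&\ \Rightarrow\ F'\in[37/17,\,5].
\end{aligned}
$$

For signs $s,t$, let $\mathcal Q_{s,t}=[0.95,1.05]\times\mathcal C_s\times\mathcal F_t$. The limiting map sends $\mathcal Q_{s,t}$ into the interior of $\mathcal Q_{t,-s}$. By compactness, so does (16) for all sufficiently small $\eta$.

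It remains to check that the table of ones enters one of these boxes. We write $\sim$ for entrywise ratios tending to one as $\eta\to0$. After margin 0, the six cells equal

$$
(1/3,\ 1/3,\ \eta^2/2,\ \eta^2/2,\ \eta^3/5,\ 1/3).
$$

After margin 1, cells 2 and 6 equal $1/2$, cell 3 is $\sim3\eta^3/2$, and cell 5 is $O(\eta)$. The first sweep therefore ends with $(U,C,F)\sim(1,3\eta^2,5)$. Two applications of (16) give

$$
(U,C,F)\sim(1,\,75\eta,\,5)
\qquad\text{and then}\qquad
(U,C,F)\sim(1,\,1875/76,\,5).
$$

For small $\eta$, the last point lies in $\mathcal Q_{+,+}$. The orbit then visits the four boxes cyclically. At the ends of sweeps, cell 6 is at least $2$ infinitely often and at most $1/2$ infinitely often. The tables do not converge, so the orbit does not approach a limit cycle. ∎
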